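\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Optimal measurement delays in sequential treatment allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy maker treats $n$ individuals in sequence and can measure each outcome once. Later measurements are more precise. We let her choose the delay separately for each individual and ask how small regret can be. For Gaussian outcomes, the number of times an inferior treatment must be assigned is governed by the iterates of an explicit map. Constant precision gives the Lai--Robbins bound. If precision grows polynomially with the delay, the optimal number is $\log^*n+O(1)$, where $\log^*$ is the iterated logarithm, however small the gap to the best treatment. We also determine the minimax regret. When the outcome is an average over the follow-up period and there are $K+1$ treatments, it equals $(K+o(1))\log^*n$, whereas any common delay for all individuals costs at least order $n^{1/3}$.
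\end{abstract}

\section{Introduction}
A policy maker who learns from the people she treats has to decide when to look at the results. Suppose that participants in a training program are interviewed once about how much they have worked since the program ended. An interview after one month says little about the program. An interview after five years says much more, but comes too late for everyone who enrolled in between. A doctor who schedules a single invasive examination after each treatment faces the same choice.

\citet{KT} introduced a model of this situation in which the noise in an outcome shrinks with the delay $D$. They bound the regret of an elimination policy that uses the same $D$ for everyone, and suggest choosing $D$ to minimize the bound. But nothing forces the first participant and the millionth to be followed for equally long. We ask what can be achieved if the delay is chosen individual by individual. In particular, how many people must receive an inferior treatment?

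With immediate measurements the answer is of order $\log n$, by the theorem of \citet{LR}. Our first contribution is a version of that theorem for an arbitrary nondecreasing precision $\lambda(D)$. For $c>0$, consider the dates
\begin{align}
t_0=1,\qquad t_{k+1}=t_k\exp\big(c\lambda(t_k)\big),\label{dates}
\end{align}
and let $H_c(n)$ be the number of them that do not exceed $n$. Suppose that outcomes are Gaussian and that a treatment falls short of the best one by $\Delta$. We show that every consistent policy assigns it at least $H_c(n)-O(1)$ times in expectation, for each $c>\Delta^2/2$. We give a policy that assigns it at most $H_c(n)+O(1)$ times, for each $c<\Delta^2/2$. As $\lambda$ grows faster, the optimal regret passes from $\log n$ through $\log\log n$ and $\log\log\log n$ to $\log^*n$, and we find the leading constant in each case. For every polynomially growing $\lambda$ the optimal regret is
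\[
\Big(\sum_i\Delta_i\Big)\log^*n+O(1).
\]
Each inferior treatment must thus be tried infinitely often, but only once more each time the number of individuals is exponentiated.

Our second contribution concerns the worst case. If $\lambda$ grows at most polynomially, the minimax regret has order
\[
\max_{t\le n}\sqrt{t/\lambda(t)}+\log^*n .
\]
Under the bounded noise assumption of \citet{KT}, the term $\log^*n$ is replaced by $1$, and the formula holds for every $\lambda$. These rates are attained by following each measured individual for a time proportional to the current age of the program. No term for the length of the delay appears. When $\lambda$ grows like a power of $D$, every common delay is worse by a power of $n$.

\subsection{Related literature}
The closest work is Section 4 of \citet{KT}, from which we take the link between delay and precision. Their framework has been extended to general distributional targets by \citet{KPV}. To our knowledge, neither individually chosen delays nor lower bounds have been studied in their delay model.

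In most work on delayed bandits the delay is imposed on the learner and brings no benefit; see \citet{JGS}, \citet{LSKM} and \citet{SZM}, and \citet{CFP} for clinical trials. \citet{Gro} study best arm identification when partial feedback arrives during the delay. \citet{Zha} bound the Bayesian regret of Thompson sampling when a long-term outcome is revealed progressively at given dates. In those two papers an early look does not preclude a later one. Here it does, and this is the source of the recursion \eqref{dates}.

A second strand lets the noise variance $\sigma_t^2$ vary with calendar time \citep{KK}. Its regret bounds scale as $(\sum_t\sigma_t^2)^{1/2}$ up to logarithmic factors \citep{ZG,HG}. \citet{Zhao} improve on the total variance for best arm identification with a fixed action set, and \citet{Roy} study best arm identification when $\sigma_t^2$ is proportional to $1/t$. Our results also apply to this setting. For $\sigma_t^2=1/t$, where total variance bounds are polylogarithmic, they give the optimal cumulative regret up to an additive constant. We know of no earlier bandit problem whose optimal regret has been shown to be of order $\log^*n$. The iterated logarithm of the number of \emph{arms} does arise as a number of adaptive rounds in \citet{AAAK}.

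Several of our tools are standard. The lower bound starts from the change of measure of \citet{LR}. The policies use precision weighted means as in \citet{KK}, peeling as in \citet{GC}, confidence levels of the type introduced by \citet{AB}, and geometric batches as in \citet{PRCS}. Recommending the most frequently chosen treatment is studied by \citet{BMS} and underlies the out-of-sample policy of \citet{KT}.

Section \ref{sec:model} describes the model. Section \ref{sec:inst} counts suboptimal treatments in a fixed problem, and Section \ref{sec:mm} treats the worst case. Section \ref{sec:conc} concludes. The proofs are in Section \ref{sec:app}.

\section{The treatment problem with chosen delays}\label{sec:model}
There are $K+1\ge2$ treatments with unknown means $\mu_1,\dots,\mu_{K+1}\in[0,1]$. Let $*$ denote a best treatment and put $\Delta_i=\mu_*-\mu_i$. The policy maker knows a nondecreasing function $\lambda:[0,\infty)\to[1,\infty)$, which we call the \emph{precision profile}.

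In period $t=1,2,\dots$ she assigns a treatment $\pi_t$ to individual $t$. She may then measure, one after another, any individuals $s\le t$ who have not yet been measured. Measuring individual $s$ with delay $D=t-s$ yields $Y=\mu_{\pi_s}+\eta$. Conditionally on all earlier observations and decisions, the noise satisfies
\begin{align}
\E e^{\theta\eta}\le\exp\Big(\frac{\theta^2}{2\lambda(D)}\Big)\qquad\text{for all }\theta\in\mathbb{R}.\label{subg}
\end{align}
We call $\lambda(D)$ the precision of the measurement. A policy makes all these decisions, possibly at random, from the data available. Our lower bounds therefore allow a measurement date to be revised at any time. Our policies fix it when the treatment is assigned.

Let $T_i(n)$ be the number of individuals among the first $n$ who receive treatment $i$. The regret is
\[
R_n=\sum_i\Delta_iT_i(n).
\]
Welfare is thus the mean outcome. We do not include the variance, since it is now a feature of the measurement. Unless we refer to one of the examples below, only \eqref{subg} is assumed.

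For treatment $i$, let $I_i$ be the sum of the precisions of its measurements so far. Let $\hat\mu_i$ be the average of these measurements, weighted by their precisions. We call $\lambda$ \emph{at most polynomial} if $\lambda(D)\le D^p$ for some $p>0$ and all large $D$. We call it \emph{at least polynomial} if the reverse inequality holds for some $p>0$ and all large $D$, and \emph{polynomial} if it is both. Finally, $\log^*x$ is the number of times the natural logarithm must be applied to $x$ to obtain a value of at most one.

\subsection{Examples}
Each of the following models satisfies \eqref{subg}, the last two by Hoeffding's lemma.
\begin{enumerate}
\item In the \emph{Gaussian model}, $\eta\sim N(0,1/\lambda(D))$.
\item In the \emph{binomial model}, $\lambda$ is integer valued and $Y$ is the average of $\lambda(D)$ independent Bernoulli variables with mean $\mu_{\pi_s}$. For $\lambda(D)=\lfloor D\rfloor+1$, one can think of $Y$ as the share of periods in employment since treatment.
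\item In the \emph{bounded model}, $\eta$ has mean zero and $|\eta|\le\lambda(D)^{-1/2}$. \citet{KT} assume $\eta\in[-\bar a_l(D),\bar a_u(D)]$, which is covered by $\lambda=\max(\bar a_l,\bar a_u)^{-2}$.
\end{enumerate}

\section{The number of suboptimal treatments}\label{sec:inst}
In this section the means are fixed and $n$ grows. Terms written $O(1)$ may depend on everything except $n$.

\subsection{A lower bound}
Call a policy \emph{consistent} if it does not depend on $n$ and $\E R_n=o(n^\epsilon)$ for every $\epsilon>0$ and every vector of means. Let $\kappa(x,y)$ be the Kullback--Leibler divergence per unit of precision. It equals $(x-y)^2/2$ in the Gaussian model and $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ in the binomial model. Recall that $H_c(n)=\#\{k\ge0:t_k\le n\}$, with $t_k$ as in \eqref{dates}.

\begin{theorem}\label{thm:lower}
Consider the Gaussian or the binomial model with any profile, and let the means lie in $(0,1)$. For every consistent policy, every suboptimal treatment $i$ and every $c>\kappa(\mu_i,\mu_*)$,
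\[
\E T_i(n)\ge H_c(n)-O(1).
\]
\end{theorem}

The intuition is as follows. After collecting total precision $I$ on an inferior treatment, the policy maker has odds of about $e^{cI}$ against it. This allows her to ignore it until about period $e^{cI}$. By then she needs another measurement, whose delay cannot exceed $e^{cI}$. It adds at most $\lambda(e^{cI})$ to $I$, which moves the deadline exactly as in \eqref{dates}. Since $H_c(n)\to\infty$, no profile permits bounded regret in all problems.

\subsection{The audit policy}
The next policy matches the Gaussian lower bound. It follows only one individual at a time.

\medskip
\noindent\textbf{Audit policy:} For $r=1,2,\dots$ let $D_r=\lceil e^{\sqrt r}\rceil$, $\ell_r=\sqrt r+r^{1/3}$ and $w_r=\lceil r^{3/4}\rceil$. Round $r$ consists of $D_r+1$ periods.
\begin{enumerate}
\item Give the first individual of the round a treatment $A_r$ that maximizes $\hat\mu_i+\sqrt{2\ell_r/I_i}$. This index is infinite if $I_i=0$.
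\item Give the other $D_r$ individuals a treatment $L_r$ that is most frequent among $A_{r-w_r+1},\dots,A_r$.
\item In the last period of the round, measure the first individual. The delay is $D_r$.
\end{enumerate}

\begin{theorem}\label{thm:audit}
For any profile, every suboptimal treatment $i$ and every $0<c<\Delta_i^2/2$, the audit policy satisfies
\[
\E T_i(n)\le H_c(n)+O(1).
\]
\end{theorem}

As $H_c(n)\le1+c^{-1}\log n$, the audit policy is consistent.

\subsection{Optimal regret for concrete profiles}
\begin{corollary}\label{cor:table}
Consider the Gaussian model with means in $(0,1)$. For any profile, the expected regret of the audit policy is at most twice that of any consistent policy, plus $O(1)$. For the profiles in the table, every consistent policy has at least the stated expected regret, and the audit policy attains it. The sums are over suboptimal treatments.
\begin{center}
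\renewcommand{\arraystretch}{2}
\begin{tabular}{ll}
\toprule
Profile $\lambda(D)$ & Optimal expected regret\\
\midrule
$o(\log D)$ & $\displaystyle(1+o(1))\sum_i\frac{2}{\Delta_i}\int_1^n\frac{dt}{t\lambda(t)}$\\
$(\beta+o(1))\log D$, $\beta>0$ & $\displaystyle(1+o(1))\sum_i\frac{\Delta_i}{\log(1+\beta\Delta_i^2/2)}\,\log\log n$\\
$(\log D)^{\alpha+o(1)}$, $\alpha>1$ & $\displaystyle(1+o(1))\sum_i\frac{\Delta_i}{\log\alpha}\,\log\log\log n$\\
polynomial & $\displaystyle\sum_i\Delta_i\,\log^*n+O(1)$\\
\bottomrule
\end{tabular}
\end{center}
The last two rows also hold in the binomial model.
\end{corollary}

For constant $\lambda$, the first row is the Lai--Robbins formula. The second row marks a transition. With slower growth of $\lambda$, the treatments that contribute most to regret are those that are nearly optimal. With faster growth, all inferior treatments are assigned equally often to first order, so the worst ones contribute most. In the last row neither the gap nor the degree of the polynomial affects the leading number of assignments.

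\section{Worst-case regret}\label{sec:mm}
The $O(1)$ terms above can be large when the gaps are small. We now give bounds that hold for every $n$, uniformly over the means. They are expressed through
\[
M_n=1+\max_{t\in\{1,\dots,n\}}\sqrt{t/\lambda(t)}.
\]

\subsection{The suspension policy}
Theorem \ref{thm:lower} shows that a treatment which looks inferior must be revisited. The following policy therefore suspends treatments, and readmits them when the evidence against them becomes too weak for the size of the program.

Let $q_0=1$. For $r\ge1$, let $q_r=2q_{r-1}$ if $2q_{r-1}\lambda(2q_{r-1})\ge4^r$, and $q_r=4q_{r-1}$ otherwise. Write $\lambda_r=\lambda(q_r)$. By induction,
\begin{align}
2^r\le q_r\le4^r\qquad\text{and}\qquad q_r\lambda_r\ge4^r.\label{q}
\end{align}
For integers $0\le j\le r$, put $h(r,j)=16\cdot4^j(1+r-j)$. This is increasing in $j$.

\medskip
\noindent\textbf{Suspension policy:} Epoch $r=0,1,\dots$ consists of $(K+2)q_r$ periods. In epoch $0$, assign each treatment once and measure it with delay $1$. Treat the last individual arbitrarily. In epoch $r\ge1$ proceed as follows.
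\begin{enumerate}
\item The \emph{level} $j_i$ of treatment $i$ is the largest $j\in\{0,\dots,r\}$ with $I_i\ge h(r,j)$ at the start of the epoch. If there is none, $j_i=-1$. Put $b_i=2^{-j_i}$, and let $\tilde\mu_i$ be $\hat\mu_i$ truncated to $[0,1]$.
\item The \emph{leader} is a treatment that maximizes $\tilde\mu_k-b_k$. Treatment $i$ is \emph{active} if $\tilde\mu_i+b_i\ge\max_k(\tilde\mu_k-b_k)$, and \emph{suspended} otherwise.
\item First give each active treatment $i$ to $\lceil\min(15I_i,4^r)/\lambda_r\rceil$ individuals, and measure them with delay $q_r$. Give the leader to the remaining individuals of the epoch, who are not measured.
\end{enumerate}
In the bounded model only, we add a fourth step.
\begin{enumerate}
\item[4.] Remove a treatment permanently if one of its outcomes in this epoch lies more than $2\lambda_r^{-1/2}$ below another outcome in this epoch.
\end{enumerate}

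By \eqref{q}, at most $q_r$ individuals per treatment are measured in epoch $r$. Hence all measurements are complete when the epoch ends. The delay $q_r$ is proportional, within a factor of four, to the time elapsed before the epoch. The policy does not use $n$, so our bounds also apply conditionally on an independent random number of individuals.

\subsection{Upper and lower bounds on regret}
\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $K$, such that the following hold for every profile, every $n$ and every suboptimal treatment $i$.
\begin{enumerate}
\item[(i)] The suspension policy satisfies
\[
\E T_i(n)\le\log^*n+\frac{CM_n}{\Delta_i}.
\]
If $\lambda$ is at least polynomial, it also satisfies $\E T_i(n)\le\log^*n+O(1)$.
\item[(ii)] In the bounded model, the suspension policy with step 4 satisfies $\E T_i(n)\le CM_n/\Delta_i$. If $\lambda$ is unbounded, then $\sup_n\E T_i(n)<\infty$.
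\end{enumerate}
\end{theorem}

Thus, in the model of \citet{KT}, expected regret stays bounded as soon as the noise interval shrinks to a point, however slowly. Bounded noise allows a treatment to be ruled out with certainty. Gaussian and binomial noise do not.

Let $\mathcal R_n=\inf\sup\E R_n$ denote the minimax regret. The infimum is over all policies, which may now depend on $n$. The supremum is over the means and, in the bounded model, over the noise distributions.

\begin{theorem}\label{thm:mm}
\leavevmode
\begin{enumerate}
\item[(i)] In each of the three models, $\mathcal R_n\ge M_n/18$.
\item[(ii)] In the Gaussian and binomial models with $\lambda$ at most polynomial, $\liminf_n\mathcal R_n/\log^*n\ge K$.
\item[(iii)] In each of the three models, a policy that makes all measurements with the same nonrandom delay $D$ has worst-case expected regret at least
\[
\max\Big\{\tfrac12\min(n,D+1),\ \tfrac1{16}\sqrt{n/\lambda(D)}\Big\}.
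\]
\end{enumerate}
\end{theorem}

For fixed $K$, Theorems \ref{thm:upper} and \ref{thm:mm} give $\mathcal R_n\asymp M_n$ in the bounded model, for every profile. In the other two models they give $\mathcal R_n\asymp M_n+\log^*n$, for every profile that is at most polynomial. If the profile is polynomial, the suspension policy attains this rate together with the last row of Corollary \ref{cor:table}. Part (ii) shows that knowing $n$ does not remove the iterated logarithm.

\subsection{The cost of a common delay}
\begin{corollary}\label{cor:power}
Let $\lambda(D)\asymp(1+D)^p$ for some $p>0$, and consider any of the three models.
\begin{enumerate}
\item[(i)] Every common delay, even one chosen as a function of $n$, has worst-case expected regret at least of order $n^{1/(2+p)}$.
\item[(ii)] If $p<1$, then $\mathcal R_n\asymp n^{(1-p)/2}$.
\item[(iii)] If $p\ge1$, then $\mathcal R_n\asymp1$ in the bounded model, and $\mathcal R_n=(K+o(1))\log^*n$ in the Gaussian and binomial models.
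\end{enumerate}
\end{corollary}

Since $1/(2+p)>(1-p)/2$, a common delay loses a power of $n$ for every $p>0$.\footnote{We compare with our lower bound rather than with Theorem 4.1 of \citet{KT}. The uniform part of that theorem scales with the width $\bar a$ of the noise interval as $\bar a^{3/2}\sqrt n$, up to a logarithm. Theorem \ref{thm:mm}(iii) gives a lower bound of order $\bar a\sqrt n$, so the constant there must depend on $\bar a$.} Large gaps call for quick measurements and small gaps for precise ones. A common delay must compromise between them. Growing delays serve both, because a small gap causes little regret until the program is old.

\begin{remark}
Consider an ordinary Gaussian bandit in which the outcome of period $t$ is seen at once and has variance $1/\lambda(t)$. Our Gaussian results, apart from those on common delays, hold there too. The lower bounds use only that a measurement made in period $t$ has precision at most $\lambda(t)$. For the upper bounds, move the measured individuals to the end of their round or epoch. Their calendar time then exceeds $D_r$ or $q_r$, so \eqref{subg} holds with the precision used by the policy. At the level of accuracy of our results, having to wait for precision therefore costs nothing.
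\end{remark}

\section{Conclusions}\label{sec:conc}
When precision grows polynomially with follow-up, choosing delays individually reduces the number of assignments to each inferior treatment from order $\log n$ to $\log^*n+O(1)$. Under Gaussian or binomial noise no consistent policy does better. The minimax rate is attained by letting the follow-up grow in proportion to the age of the program. We have not optimized the dependence of the constant in Theorem \ref{thm:upper} on $K$, and at practical sample sizes the additive constants will exceed $\log^*n$. The lower bounds involving $H_c$ or $\log^*$ count measurements, so they rely on each individual being measured only once.

\section{Appendix}\label{sec:app}
The value of $C$ may differ between occurrences and never depends on $n$.

\subsection{Auxiliary lemmas}
Fix a treatment. Let $V_k$ be the total precision of its first $k$ measurements, and let $S_k$ be the sum of $\lambda(D)\eta$ over these measurements. The error of the weighted mean is $S_k/V_k$, and $V_k\ge k$. Below, $k\ge1$ ranges over the measurements actually made.

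\begin{lemma}\label{lem:max}
Under any policy, for $u,x>0$, $0<\epsilon\le1$, $\ell\ge2$ and either choice of sign,
\begin{align}
\P(\exists k:V_k\le u,\ \pm S_k\ge x)&\le e^{-x^2/(2u)},\label{max1}\\
\P(\exists k:V_k\ge u,\ \pm S_k\ge\epsilon V_k)&\le e^{-u\epsilon^2/2},\label{max2}\\
\P\big(\exists k:-S_k\ge\epsilon V_k+\sqrt{2\ell V_k}\big)&\le C_\epsilon\ell^2e^{-\ell}.\label{max3}
\end{align}
\end{lemma}

\begin{proof}
The precision of a measurement is determined before its noise is seen. By \eqref{subg}, $\exp(\theta S_k-\theta^2V_k/2)$ is therefore a nonnegative supermartingale starting at one. Ville's inequality with $\theta=\pm x/u$ gives \eqref{max1}, and with $\theta=\pm\epsilon$ it gives \eqref{max2}.

In \eqref{max3}, the indices with $V_k\ge2\ell/\epsilon^2$ contribute at most $e^{-\ell}$ by \eqref{max2}. Cover $[1,2\ell/\epsilon^2]$ by at most $1+2\ell\log(2\ell/\epsilon^2)$ intervals $[v,v(1+1/\ell)]$. By \eqref{max1} with $x=\sqrt{2\ell v}$, each contributes at most $\exp(-\ell/(1+1/\ell))\le e^{1-\ell}$.
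\end{proof}

Let $F_c(x)=x+c\lambda(e^x)$ and $x_k=\log t_k$. Then $F_c$ is increasing, $x_0=0$, $x_{k+1}=F_c(x_k)$ and $x_k\ge ck$.

\begin{lemma}\label{lem:iter}
\leavevmode
\begin{enumerate}
\item[(a)] If $y_1,\dots,y_m\in[0,\log n]$ satisfy $y_{k+1}\ge F_c(y_k)$, then $m\le H_c(n)$.
\item[(b)] If $y_0,\dots,y_m\ge0$ satisfy $y_{k+1}\le F_c(y_k)$ and $y_m>\log n$, then $m\ge H_c(n)-\lceil y_0/c\rceil$.
\item[(c)] $H_{c/2}(n)\le2H_c(n)$.
\item[(d)] If $\lambda$ is at most polynomial, then $H_c(n)\ge\log^*n-O(1)$. If $\lambda$ is at least polynomial, then $H_c(n)\le\log^*n+O(1)$.
\item[(e)] Let $0<a\le1\le B$. If integers $0\le r_1<\dots<r_m\le n$ satisfy $1+r_{k+1}\ge e^{ar_k}/B$, then $m\le\log^*n+C_a(1+\log B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $y_k\ge x_{k-1}$ in (a) and $y_k\le x_{k+\lceil y_0/c\rceil}$ in (b). Part (c) follows from $F_{c/2}\circ F_{c/2}\ge F_c$.

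For (d), suppose that $\lambda(D)\le D^p$ for large $D$, and put $z_k=2px_k$. For large $k$ we have $z_{k+1}\le z_k+2pce^{z_k/2}\le e^{z_k}$. Hence $\log^*t_k\le k+O(1)$. If instead $\lambda(D)\ge D^p$ for large $D$, put $z_k=px_k/2$. For large $k$ we have $z_{k+1}\ge(pc/2)e^{2z_k}\ge e^{z_k}$. Hence $\log^*t_k\ge k-O(1)$. Now use $t_{H_c(n)-1}\le n<t_{H_c(n)}$.

For (e), put $z_k=ar_k/2$. Then $z_{k+1}\ge\frac a{2B}e^{2z_k}-1\ge e^{z_k}$ whenever $e^{z_k}\ge4B/a$. Since $r_k\ge k-1$, this condition holds for $k\ge1+(2/a)\log(4B/a)$. From then on each step raises $\log^*z_k$ by at least one, while $z_m\le n$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:inst}}
Theorem \ref{thm:lower} follows from a finite sample bound, which we also need for Theorem \ref{thm:mm}.

\begin{lemma}\label{lem:finite}
Consider the Gaussian or binomial model. Let $\mu\in(0,1)^{K+1}$, let $i$ be suboptimal, and obtain $\mu'$ from $\mu$ by replacing $\mu_i$ with some $\mu_i'\in(\mu_*,1)$. Let $c>\kappa(\mu_i,\mu_i')$. There are $\epsilon,C>0$, depending only on $\mu,\mu'$ and $c$, with the following property. If $B\ge1$ and a policy satisfies $\max(\E_\mu R_t,\E_{\mu'}R_t)\le Bt^\epsilon$ for all $t\le n$, then
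\[
\E_\mu T_i(n)\ge H_c(n)-C(1+\log B).
\]
\end{lemma}

\begin{proof}
Let $V(t)$ and $S(t)$ be the values of $V_k$ and $S_k$ for treatment $i$ at the start of period $t$, both zero before its first measurement. Write $\kappa=\kappa(\mu_i,\mu_i')$. Consider the history up to and including the assignment in period $t$. Its log likelihood ratio under $\mu$ against $\mu'$ is
\[
\kappa V(t)-\theta S(t).
\]
Here $\theta=\mu_i'-\mu_i$ in the Gaussian model and $\theta=\log\frac{\mu_i'(1-\mu_i)}{\mu_i(1-\mu_i')}$ in the binomial model. Put
\[
\gamma=\frac{c-\kappa}2,\qquad\epsilon=\min\Big\{\frac\gamma{2c},\frac{\gamma^2}{2c\theta^2}\Big\}\le\frac14,\qquad\mathcal E_t=\{cV(t)\le\log t\}.
\]

We first show that $\mathcal E_t$ is unlikely. Let $2\le t\le n$ and $u=c^{-1}\log t$. On $\mathcal E_t\cap\{-\theta S(t)\le\gamma u\}$ the likelihood ratio is at most $e^{(\kappa+\gamma)u}=t^{1-\gamma/c}$. Together with \eqref{max1} this gives
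\[
\P_\mu(\mathcal E_t)\le\P_\mu\big(T_i(t)>t/2\big)+t^{-\gamma^2/(2c\theta^2)}+t^{1-\gamma/c}\,\P_{\mu'}\big(T_i(t)\le t/2\big).
\]
Under $\mu$ we have $R_t\ge\Delta_iT_i(t)$, and under $\mu'$ we have $R_t\ge(\mu_i'-\mu_*)(t-T_i(t))$. By Markov's inequality, both probabilities on the right are at most $CBt^{\epsilon-1}$. Hence $\P_\mu(\mathcal E_t)\le CBt^{-\epsilon}$.

Next we make this bound uniform in time. Let $J$ be the largest integer $j$ such that $2^j\le n$ and $\mathcal E_{2^j}$ occurs. It is well defined and nonnegative, because $V(1)=0$. A union bound gives $\P_\mu(J\ge j)\le CB2^{-\epsilon j}$, so $\E_\mu J\le C(1+\log B)$. Moreover,
\begin{align}
\log t<cV(t)+(J+1)\log2\qquad\text{for all }t\le n.\label{alltimes}
\end{align}
This is clear if $t<2^{J+1}$. Otherwise $2^j\le t<2^{j+1}$ for some $j>J$, and $cV(t)\ge cV(2^j)>j\log2>\log t-\log2$.

Finally, let $\tau_1\le\dots\le\tau_m$ be the periods before $n$ in which treatment $i$ is measured, listed with multiplicity. Each individual is measured at most once, so $m\le T_i(n)$. Put $y_k=cV_k+(J+1)\log2$, with $V_0=0$. Since $V(\tau_{k+1})\le V_k$, inequality \eqref{alltimes} gives $\tau_{k+1}\le e^{y_k}$. Measurement $k+1$ has precision at most $\lambda(\tau_{k+1})$, so $y_{k+1}\le F_c(y_k)$. Taking $t=n$ in \eqref{alltimes} gives $y_m>\log n$. By Lemma \ref{lem:iter}(b),
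\[
T_i(n)\ge H_c(n)-\big\lceil c^{-1}(J+1)\log2\big\rceil.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By continuity there is $\mu_i'\in(\mu_*,1)$ with $\kappa(\mu_i,\mu_i')<c$. A consistent policy satisfies the condition of Lemma \ref{lem:finite} with a $B$ that does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:audit}]
Choose $0<\epsilon<\Delta_i/2$ such that $c<(\Delta_i-2\epsilon)^2/2$. Let $\mathcal G_r$ be the event that the index of treatment $*$ in round $r$ is below $\mu_*-\epsilon$. By \eqref{max3}, $\P(\mathcal G_r)\le C\ell_r^2e^{-\ell_r}$. If $A_r=i$, then at the start of round $r$ at least one of the following holds:
\begin{enumerate}
\item[(1)] $\mathcal G_r$ occurs;
\item[(2)] $I_i>0$ and $\hat\mu_i>\mu_i+\epsilon$;
\item[(3)] $I_i\le2\ell_r/(\Delta_i-2\epsilon)^2$.
\end{enumerate}
Since $\ell_r/\sqrt r\to1$, there is a constant $r_0$ such that (3) implies $cI_i\le\sqrt r$ for $r\ge r_0$.

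We first count the rounds with $A_r=i$. The expected number of type (1) is at most $\sum_r\P(\mathcal G_r)<\infty$. Different rounds with $A_r=i$ start with different numbers $k$ of measurements of $i$. By \eqref{max2} and $V_k\ge k$, the expected number of type (2) is at most $\sum_ke^{-k\epsilon^2/2}<\infty$.

Now list the rounds $r\ge r_0$ with $A_r=i$ that are of type (3) and are completed by period $n$. Let $y_1,\dots,y_m$ be the values of $cI_i$ at their starts. If the $k$th of them is round $r$, then $y_k\le\sqrt r\le\log D_r\le\log n$. For $k<m$ it follows that $y_{k+1}\ge y_k+c\lambda(D_r)\ge F_c(y_k)$. Lemma \ref{lem:iter}(a) gives $m\le H_c(n)$. At most one round is unfinished in period $n$. So step 1 assigns treatment $i$ at most $H_c(n)+O(1)$ times in expectation.

For step 2 it suffices to show that $\sum_rD_r\P(L_r=i)<\infty$. If $L_r=i$, then $A_u=i$ for at least $w_r/(K+1)$ rounds $u\in(r-w_r,r]$. The last of them starts with $I_i\ge w_r/(K+1)-1$. For large $r$ this rules out (3), so (1) or (2) holds in that round. By \eqref{max2},
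\[
\P(L_r=i)\le\sum_{r-w_r<u\le r}\P(\mathcal G_u)+C\exp\Big(-\frac{\epsilon^2w_r}{2(K+1)}\Big).
\]
For these $u$ we have $\sqrt u\ge\sqrt r-r^{1/4}$, and hence $\ell_u\ge\sqrt r+r^{1/3}/2$ when $r$ is large. Therefore $D_r\P(L_r=i)\le Cr^2\exp(-r^{1/3}/2)$, which is summable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:table}]
For the first claim, apply Theorem \ref{thm:lower} with $c=3\Delta_i^2/4$, Theorem \ref{thm:audit} with $c=3\Delta_i^2/8$, and Lemma \ref{lem:iter}(c). For the table we evaluate $H_c(n)$, using $t_{H_c(n)-1}\le n<t_{H_c(n)}$.

For the first row, put $g_k=\lambda(t_k)$. Since $\log(t_{k+1}/t_k)=cg_k$,
\[
1-\log\frac{g_{k+1}}{g_k}\le\frac{g_k}{g_{k+1}}\le\frac1c\int_{t_k}^{t_{k+1}}\frac{dt}{t\lambda(t)}\le1.
\]
Summing shows that $c^{-1}\int_1^{t_k}dt/(t\lambda(t))$ lies between $k-\log g_k$ and $k$. As $g_k=o(x_k)$, we have $x_{k+1}/x_k\to1$. Thus $\log x_k=o(k)$ and $\log g_k=o(k)$. It follows that $H_c(n)\sim c^{-1}\int_1^ndt/(t\lambda(t))$.

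In the second row, $x_{k+1}/x_k\to1+\beta c$, so $H_c(n)\sim\log\log n/\log(1+\beta c)$. In the third, $\log x_{k+1}/\log x_k\to\alpha$, so $H_c(n)\sim\log\log\log n/\log\alpha$. In the fourth, $H_c(n)=\log^*n+O(1)$ by Lemma \ref{lem:iter}(d).

The first two rows follow by letting $c$ tend to $\Delta_i^2/2$ from above in Theorem \ref{thm:lower} and from below in Theorem \ref{thm:audit}. In the last two rows the leading term does not depend on $c$. Any admissible values of $c$ then suffice, in either model.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:mm}}
Here $C$ depends only on $K$. The main difficulty is that the best treatment can be suspended by mistake. The next lemma shows that it catches up quickly. Step 4 never removes a best treatment in the bounded model, so the lemma holds with or without that step.

\begin{lemma}\label{lem:recover}
Run the suspension policy and fix an integer $s\ge0$. There is a random integer $\rho\ge s+5$ with $\E4^{\rho-s}\le C$ such that in every epoch $r\ge\rho$ the level of treatment $*$ is at least $s$ and
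\begin{align}
|\tilde\mu_i-\mu_i|\le\tfrac12\max(b_i,2^{-s})\qquad\text{for all }i.\label{acc}
\end{align}
\end{lemma}

\begin{proof}
For $j\ge0$, let $X_j$ be the least integer $x\ge0$ such that, for every treatment and every $k$,
\[
V_k\ge16\cdot4^j(1+x)\quad\text{implies}\quad|S_k|/V_k\le2^{-j-1}.
\]
By \eqref{max2}, $\P(X_j>x)\le2(K+1)e^{-2(1+x)}$. Since $e^2>4$, we get $\E4^{X_j}\le C$. Define
\[
\rho=5+\Big\lceil\max_{0\le j\le s}\Big(X_j+\frac{s+j}2\Big)\Big\rceil.
\]
Then $\rho\ge s+5$ and $\E4^{\rho-s}\le4^6\sum_{j\le s}2^{j-s}\E4^{X_j}\le C$.

Call epoch $r$ \emph{$s'$-accurate} if $r\ge j+X_j$ for all $0\le j\le s'$. In such an epoch \eqref{acc} holds with $s'$ in place of $s$. Indeed, if $j_i=-1$, then $b_i=2$ and the bound follows from the truncation. Otherwise put $j=\min(j_i,s')$. Then $I_i\ge h(r,j)\ge16\cdot4^j(1+X_j)$, so the error is at most $2^{-j-1}$. Every epoch $r\ge\rho$ is $s$-accurate, which proves \eqref{acc}.

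Let $W_r$ be the total precision of treatment $*$ at the start of epoch $r$. Fix $r\ge\rho$. We must show that $W_r\ge h(r,s)$. Let $u<r$ be the last epoch such that $u=0$, or $*$ is suspended in epoch $u$, or $15W_u\ge4^u$. In each epoch strictly between $u$ and $r$, the total precision of $*$ is multiplied by at least $16$. Hence
\[
W_r\ge16^vW_{u+1},\qquad v=r-u-1\ge0.
\]
If $u=0$ or $*$ is active in epoch $u$, then $W_{u+1}\ge4^u$. So $W_r\ge4^{r-1}\ge h(r,s)$, because $r-s\ge5$.

Suppose instead that $*$ is suspended in epoch $u$, and let $j$ be its level there. A treatment of level $-1$ is always active, so $j\ge0$ and $W_r\ge16^vh(u,j)$. There are two cases.

If $j>s$, then $u-s\ge1$, and $1+r-s=(u-s)+v+2\le4\cdot16^v(u-s)$. Thus $W_r\ge16^vh(u,s+1)\ge h(r,s)$.

If $j\le s$, then epoch $u$ is not $j$-accurate. For otherwise
\[
\tilde\mu_*+b_*\ge\mu_*+2^{-j-1}\ge\tilde\mu_k-b_k\qquad\text{for all }k,
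\]
and $*$ would be active. So for some $j'\le j$,
\[
u<j'+X_{j'}\le r-5-\frac{s-j'}2\le r-5-\frac{s-j}2.
\]
It follows that $v'=v-(s-j)/2>4$, and that
\[
1+r-s\le(1+u-j)+v'+1\le16^{v'}(1+u-j).
\]
Therefore $W_r\ge16^vh(u,j)=16\cdot4^s\cdot16^{v'}(1+u-j)\ge h(r,s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bar r\le n$ be the last epoch that starts by period $n$. We claim that
\begin{align}
q_r\le3M_n2^r\qquad\text{and}\qquad\lambda_r\ge\frac{2^r}{3M_n}\qquad\text{for }r\le\bar r.\label{qM}
\end{align}
The first inequality holds for $r=0$ and is inherited when $q_r=2q_{r-1}$. If $q_r=4q_{r-1}$, then $4^r>2q_{r-1}\lambda_{r-1}$. So $q_r2^{-r}\le3\sqrt{q_{r-1}/\lambda_{r-1}}\le3M_n$, as $q_{r-1}\le n$. The second inequality follows from the first and \eqref{q}.

Choose $s$ such that $\delta=2^{-s}$ satisfies $\Delta_i/8<\delta\le\Delta_i/4$, and take $\rho$ from Lemma \ref{lem:recover}. Consider an epoch $r\ge\rho$ with leader $k$. Then
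\[
\mu_k+\tfrac12\delta\ge\tilde\mu_k-b_k\ge\tilde\mu_*-b_*\ge\mu_*-\tfrac32\delta.
\]
Hence $\mu_k\ge\mu_i+2\delta$, and $i$ is not the leader. If $i$ has level at least $s$, then $\tilde\mu_i+b_i\le\mu_i+\frac32\delta\le\mu_*-\frac52\delta$, so $i$ is suspended. Thus $i$ can be active only when $I_i<h(r,s)$.

Let $r_1<\dots<r_m$ be the epochs in $[\rho,\bar r]$ in which $i$ is active. Bounding each ceiling in step 3 by its argument plus one, we obtain
\begin{align}
T_i(n)\le(K+2)\sum_{r\le\min(\rho,\bar r)}q_r+15\sum_{r=s}^{\bar r}\frac{h(r,s)}{\lambda_r}+m.\label{count}
\end{align}
Epoch $r_l$ adds at least $\lambda_{r_l}$ to $I_i$. Therefore
\begin{align}
\lambda_{r_l}\le h(r_{l+1},s)\le16\cdot4^s(1+r_{l+1})\qquad\text{for }l<m.\label{tower}
\end{align}

\emph{Part (i).} By \eqref{qM} and Lemma \ref{lem:recover}, the first term of \eqref{count} has expectation at most $CM_n2^s$. The second is at most $CM_n4^s\sum_{r\ge s}(1+r-s)2^{-r}\le CM_n2^s$. By \eqref{qM} and \eqref{tower}, Lemma \ref{lem:iter}(e) applies with $a=\log2$ and $B=48M_n4^s$. It gives
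\[
m\le\log^*n+C(1+s+\log M_n)\le\log^*n+CM_n2^s.
\]
As $2^s<8/\Delta_i$, the first bound follows.

If $\lambda$ is at least polynomial, then by \eqref{q} there are $0<a\le1\le B$ with $\lambda_r\ge e^{ar}/B$ for all $r$. The first term of \eqref{count} is at most $C4^\rho$, which has finite mean. The second is bounded by a convergent series. Finally, $m\le\log^*n+O(1)$ by \eqref{tower} and Lemma \ref{lem:iter}(e).

\emph{Part (ii).} Suppose that $i$ is active in an epoch $r\ge\rho$ with $\lambda_r>4^{s+1}$. The leader is always active, so both treatments are measured. The leader's outcomes exceed those of $i$ by at least $2\delta-2\lambda_r^{-1/2}>2\lambda_r^{-1/2}$. Hence step 4 removes $i$. By \eqref{qM},
\[
m\le1+\#\{r\le\bar r:\lambda_r\le4^{s+1}\}\le C(1+s+\log M_n).
\]
Now \eqref{count} gives $\E T_i(n)\le CM_n/\Delta_i$ as before.

If $\lambda$ is unbounded, choose $r_0$ with $\lambda_{r_0}>4^{s+1}$ and put $\rho'=\max(\rho,r_0)$. Treatment $i$ is assigned in at most one epoch $r\ge\rho'$, and at most $1+15I_i/\lambda_r$ times in that epoch. Its earlier measurements have precision at most $\lambda_r$, so $I_i/\lambda_r$ is at most its number of earlier assignments. Thus $T_i(n)\le C4^{\rho'}$ for all $n$, and this bound has finite mean.
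\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mm}]
Parts (i) and (iii) rest on two observations. First, suppose that the first $t$ assignments are made without data. Then expected regret is at least $t/2$ for one of the mean vectors $(1,0,\dots,0)$ and $(0,1,0,\dots,0)$.

Second, suppose that every measurement made before period $t$ has precision at most $\Lambda\ge1$. We claim that worst-case expected regret is at least $\frac1{16}\sqrt{t/\Lambda}$. Let $d=\frac18(t\Lambda)^{-1/2}$ and consider the mean vectors
\[
(\tfrac12+d,\tfrac12-d,0,\dots,0)\qquad\text{and}\qquad(\tfrac12-d,\tfrac12+d,0,\dots,0).
\]
In the bounded model we must also specify the noise. When $\lambda(D)\le\Lambda$, let the outcomes of the first two treatments take the two values $\frac12\pm\frac12\lambda(D)^{-1/2}$. Their probabilities are then $\frac12\pm d\sqrt{\lambda(D)}$, and $|\eta|\le\lambda(D)^{-1/2}$. Let all other outcomes be noiseless.

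The divergence between Bernoulli laws with means $\frac12+x$ and $\frac12-x$ is at most $4x^2/(\frac14-x^2)\le18x^2$ for $|x|\le\frac18$. So in each model a measurement before period $t$ contributes at most $18d^2\Lambda$ to the divergence between the two problems. There are fewer than $t$ such measurements, so the total is at most $18/64<1/2$. By Pinsker's inequality, in each period up to $t$ the probabilities of a suboptimal assignment in the two problems sum to at least $1/2$. Each such assignment costs at least $2d$. One of the two expected regrets is therefore at least $dt/2$, which proves the claim.

For (i), use the first observation with $t=1$, and the second with $\Lambda=\lambda(t)$ for each $t\le n$. This gives $M_n\le2\mathcal R_n+16\mathcal R_n$. For (iii), use the first with $t=\min(n,D+1)$, and the second with $t=n$ and $\Lambda=\lambda(D)$.

For (ii), fix $0<\zeta<1/3$ and let $\mu=(\zeta,\dots,\zeta,1-2\zeta)$. Let $n\ge2$. It suffices to consider policies whose worst-case expected regret at $n$ is at most $B=K\log^*n$. Regret is nondecreasing in time, so Lemma \ref{lem:finite} applies to each $i\le K$, with $\mu_i'=1-\zeta$ and a fixed $c>\kappa(\zeta,1-\zeta)$. Together with Lemma \ref{lem:iter}(d), it gives
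\[
\E_\mu R_n\ge K(1-3\zeta)\big(\log^*n-O(1+\log\log^*n)\big),
\]
uniformly over these policies. Let $n\to\infty$ and then $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Part (i) follows from Theorem \ref{thm:mm}(iii). Use its first term if $D+1\ge n^{1/(2+p)}$ and its second term otherwise. Next, $M_n\asymp n^{(1-p)/2}$ if $p<1$, and $M_n\asymp1$ if $p\ge1$. Theorem \ref{thm:upper} gives $\mathcal R_n\le K\log^*n+CM_n$ in all three models, and $\mathcal R_n\le CM_n$ in the bounded model. Theorem \ref{thm:mm}(i) and (ii) give the matching lower bounds.
\end{proof}

\end{document}
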